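# Bounding the Search Depth of Structurally Terminating Policies by Pumping

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that guides a depth-first search for a plan needs little space if its trajectories are short. Drexler, Ståhlberg, Fritzsche, and Bonet proved that the trajectories of a fixed, structurally terminating indexical policy with choose rules have length polynomial in the number of objects. Their proof bounds the size of every arithmetic feature and then analyzes the Sieve termination test. We prove the same theorem in one paragraph, with neither step. Numerical features are functions of finitely many cardinalities and distances, so a long trajectory repeats its mode and all its feature values. The values between the two occurrences can then be replayed forever, which structural termination forbids. The resulting polynomial is explicit, and its degree is never larger than the original one.

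**Keywords:** Generalized Planning, Indexical Policies, Structural Termination, Search Depth

## 1 Introduction

A classical planning task can have exponentially many states, and a planner that remembers the states it has seen can need exponential memory. Drexler et al. [6] avoid this cost by searching under the control of an *indexical policy*, a set of rules over features, modes, and registers, in which *choose rules* mark the places to backtrack. Their main result [6, Theorem 3] is that a fixed, structurally terminating policy has only polynomially long trajectories. Their bounds on the space of the search and on the complexity of the classes that such policies solve rest on this result.

The original proof has two parts. An induction over arithmetic expressions, with cases for the operations and for infinite operands, bounds how large a feature can become. A graph argument then shows that no trajectory repeats its mode and feature values. This second part passes from structural termination to acceptance by a verifier, and from there to acceptance by the Sieve procedure, both by results of other work. It then examines how Sieve removes edges from strongly connected components.

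We remove both parts. The induction is unnecessary because a function cannot take more values than its arguments jointly take. We therefore count the cardinalities and distances that enter the expressions, and never look at the arithmetic. The graph argument is unnecessary because structural termination already concerns all bounded sequences of feature values that the rules allow, whether or not a task produces them. A single repetition gives an infinite sequence of this kind.

What remains is one application of the pigeonhole principle, with no lemma and no cited result. It covers the full language of [6], including registers, choose rules, queries of any arity, arithmetic, and infinite values.

## 2 Related Work

*Termination tests.* Srivastava et al. [8] introduced Sieve for qualitative numeric planning, and Bonet and Geffner [2] formulated termination independently of the algorithm that tests it. Later work gives cheaper sufficient conditions [4] and extends the tests to indexical policies [5]. We take the abstract form of indexical rules from [5], but our proof uses the termination property itself and none of its tests.

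*Counting feature valuations.* The closest predecessor of the depth bound is due to Bonet and Geffner [3]. They call a sketch *feature-acyclic* if its chains of subgoals never repeat a feature valuation, and they bound the number of its subproblems by the number of valuations. They use Sieve to establish this property, and they obtain a polynomial by assuming that each feature has linearly many values. Bonet et al. [1, Theorem 10] state a corresponding time bound for sketches with memory and registers. The plan of excluding repetitions and then counting is thus due to [3] and [6]. Our contribution is a shorter way to carry out each half.

*Pumping.* Repeating the segment between two equal states is the classical pumping argument for finite automata [7], and we claim no novelty for it. We apply it to feature values, which can be pumped even when the underlying actions cannot.

## 3 Background

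The setting is that of Drexler et al. [6], and we recall the parts that the theorem needs.

A planning task has a finite set of $n$ objects, an initial state, a goal, and ground actions that lead from one state to another. A state is a set of ground atoms. Concepts, roles, and queries are expressions that denote unary, binary, and $k$-ary relations over the objects. Within a task, their denotations are determined by the state and by the contents of the *registers*, each of which is empty or holds an object or a pair of objects.

A *Boolean feature* is a test, such as whether one of these relations is empty. A *numerical feature* is a fixed arithmetic expression over constants, cardinalities of these relations, and distances. A distance is the length of a shortest path along a role from one concept to another, or $\infty$ if there is none. The operations are sum, product, truncated subtraction, integer division, minimum, and maximum, and results above a fixed limit may be replaced by $\infty$. Values lie in $\mathbb N\cup\{\infty\}$, with $\infty$ as the largest element.

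### 3.1 Policies and Choose Rules

An indexical policy $\Pi$ has finite sets of modes $M$, registers, Boolean features $\Psi_{\mathrm B}$, numerical features $\Psi_{\mathrm N}$, and rules. For $b\in\Psi_{\mathrm B}$ and $f\in\Psi_{\mathrm N}$, a *condition* $C$ consists of tests $b$, $\neg b$, $f=0$, and $f>0$. An *effect* $E$ constrains the next value of each feature: $b$ and $\neg b$ fix it, $f{\uparrow}$ and $f{\downarrow}$ demand a strict increase or decrease, and $b?$ and $f?$ leave it free. All other features stay unchanged.

An *augmented state* $\bar s$ consists of a planning state, a mode, and the contents of the registers. Every rule has a source mode $m$, a condition $C$, and a target mode $m'$. It applies in mode $m$ when $C$ holds, and it sets the mode to $m'$. The rules act in one of two ways.

- A *transition rule* or *do rule* applies an action under which the features change according to the effect $E$ of the rule. A do rule also restricts the schema and the arguments of the action.
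- A *load rule* or *choose rule* writes an element of a given concept, or for load rules possibly a role, to a register $\mathsf r$. The planning state and the other registers stay the same, so only features that depend on $\mathsf r$ can change. As in [5, 6], its effect $E$ consists of $g?$ for each such feature $g$.

A pair $(\bar s,\bar s')$ obtained in one of these ways is a *transition* of $\Pi$, and a *trajectory* is a sequence of augmented states in which consecutive ones form transitions. Load and choose rules differ in whether a search backtracks over them, which has no bearing on the set of trajectories.

### 3.2 Structural Termination

Structural termination is defined in words in [5, 6]. The rules must exclude infinite trajectories through the changes that they prescribe for the features, whatever the features mean, given that numerical values are bounded in each task. Register contents are ignored, and each rule is represented by its tuple $(m,C,E,m')$. We write this definition out.

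A *profile* is a pair $(m,x)$ of a mode and an assignment $x$ of values to the Boolean and numerical features. A pair of profiles $((m,x),(m',x'))$ is a *step* if some rule has a tuple $(m,C,E,m')$ such that $x$ satisfies $C$ and $(x,x')$ satisfies $E$. A *run* is a sequence of profiles in which consecutive ones form steps.

**Definition 1.** A policy is *structurally terminating* if it has no infinite run in which every feature takes only finitely many values.

For non-negative integers, taking finitely many values is the same as being bounded. Allowing $\infty$ makes no difference, since in such a run it can be replaced by a positive integer above all the finite values without affecting any condition or effect. Section 4.1 confirms that Definition 1 includes every policy that the verifier used in [6] certifies.

We write $\alpha(\bar s)$ for the profile of an augmented state $\bar s$, that is, its mode and its feature values. By the description of the rules in Section 3.1, $\alpha$ maps every transition to a step.

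## 4 Bounded Search Depth

We call the distinct cardinalities and distances that occur in the numerical features of $\Pi$ its *counters*. The *arity* of a cardinality is that of the relation it counts, and the arity of a distance is $1$. On a task with $n$ objects, a counter of arity $k$ has at most $n^k+1$ values: a cardinality lies in $\{0,\dots,n^k\}$, and a distance lies in $\{0,\dots,n-1,\infty\}$.

**Theorem 2.** *Let $\Pi$ be a structurally terminating indexical policy with choose rules whose counters have arities $k_1,\dots,k_t$. On every task with $n$ objects, every trajectory of $\Pi$ has fewer than*

$$q(n)=|M|\;2^{|\Psi_{\mathrm B}|}\prod_{h=1}^{t}\bigl(n^{k_h}+1\bigr)$$

*transitions.*

*Proof.* Suppose that $\bar s_0,\dots,\bar s_{q(n)}$ is a trajectory. The mode, the Boolean features, and the counters have at most $q(n)$ joint values, so some $\bar s_i$ and $\bar s_j$ with $i<j$ agree on all of them. The numerical features are functions of the counters, and hence $\alpha(\bar s_i)=\alpha(\bar s_j)$. Now repeat the block

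$$\alpha(\bar s_i),\ \alpha(\bar s_{i+1}),\ \dots,\ \alpha(\bar s_{j-1})$$

forever. Every consecutive pair in this sequence is the image of a transition, including the pair $(\alpha(\bar s_{j-1}),\alpha(\bar s_i))=(\alpha(\bar s_{j-1}),\alpha(\bar s_j))$ that joins two blocks. The sequence is therefore an infinite run with finitely many values, which contradicts structural termination. ∎

Since $q$ is a polynomial that depends only on $\Pi$, this proves Theorem 3 of [6]. The polynomial-space search and the NP and P upper bounds [6, Corollary 4 and Proposition 5] use only the statement of that theorem, so they carry over with this $q$.

The proof does not claim that the repeated block can be executed in the task. The augmented states $\bar s_i$ and $\bar s_j$ may differ in their planning states and in their registers. This is why the hypothesis is structural termination, and why acyclicity on the tasks of a class would not suffice. The Towers of Hanoi policy of Bonet et al. [1, Example 2], for instance, has only $16$ profiles and produces exponentially long plans.

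The shorter proof also loses nothing in the bound. Let $\kappa$ be the maximum of $1$ and the arities of the counters. Let $D$ be $\kappa$ times the largest number of counter occurrences in one numerical feature, or $0$ if there is no numerical feature. The polynomial of [6] is

$$|M|\;2^{|\Psi_{\mathrm B}|}\bigl(a(n+1)^D+b+2\bigr)^{|\Psi_{\mathrm N}|}$$

for constants $a\ge1$ and $b\ge0$. Each counter occurs in some feature, so $\sum_h k_h\le t\kappa\le D\,|\Psi_{\mathrm N}|$, and the degree of $q$ is no larger. For $n\ge1$, we have $n^{k_h}+1\le(n+1)^\kappa$, so its value is no larger either. The degree can be smaller: with the features $x$, $y$, and $x+y$ for two concept cardinalities $x$ and $y$, it drops from $6$ to $2$.

**Example 1 (Countdown).** If actions may have universally quantified effects, then for any positive arities $k_1,\dots,k_t$, a policy with one mode and no Boolean features attains the bound exactly. Take predicates $p_1,\dots,p_t$ of these arities, and let $f_h$ count the true atoms of $p_h$. The $h$-th action schema deletes one true atom of $p_h$ and adds all atoms of $p_1,\dots,p_{h-1}$. For each $h$, the policy has the transition rule

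$$\{f_1=0,\dots,f_{h-1}=0,\ f_h>0\}\ \mapsto\ \{f_1?,\dots,f_{h-1}?,\ f_h{\downarrow}\}.$$

Every step decreases $(f_t,\dots,f_1)$ lexicographically, so no run repeats a profile and the policy is structurally terminating. Let all atoms be true initially, and let the goal require all of them to be false. Read $f_h$ as a digit in base $n^{k_h}+1$, with $f_1$ the least significant. The resulting number starts at $q(n)-1$, and each transition subtracts one until it reaches zero. The trajectory thus has $q(n)-1$ transitions. ∎

### 4.1 Certified Policies

In practice, structural termination is established by a test. The hybrid verifier used in [6] accepts a policy if and only if Sieve does [5, Theorem 6]. The following statement is the known soundness of Sieve [2, 5, 8], phrased for Definition 1.

**Proposition 3.** *If Sieve accepts an indexical policy, with its choose rules treated as load rules, then the policy is structurally terminating.*

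The original proof of the depth bound uses its hypothesis only to conclude that Sieve accepts. Proposition 3 therefore shows that Theorem 2 covers every policy that the original proof covers. It plays no part in the proof of Theorem 2. A reader who prefers to take acceptance by Sieve as the definition of structural termination does need it, so Appendix A gives the standard argument.

## 5 Conclusions

The polynomial depth bound for a fixed, structurally terminating policy follows directly from the definition of structural termination. A long trajectory repeats its mode, Boolean features, and counters, and the repetition yields an infinite run. The argument needs no policy graph, no completeness theorem for a termination test, and no bound on the size of feature values.

The proof uses the arithmetic only through the fact that numerical features are functions of the counters. The same polynomial therefore remains valid if the feature language gains further operations, even exponentiation, for which polynomial bounds on feature values fail. The limitation of the original theorem remains: the degree depends on the policy, and Example 1 shows that this cannot be avoided over domains with quantified effects.

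## References

[1] B. Bonet, D. Drexler, and H. Geffner. On Policy Reuse: An Expressive Language for Representing and Executing General Policies that Call Other Policies. In *Proc. ICAPS*, 2024. arXiv:2403.16824.

[2] B. Bonet and H. Geffner. Qualitative Numeric Planning: Reductions and Complexity. *Journal of Artificial Intelligence Research* 69, 2020. arXiv:1912.04816.

[3] B. Bonet and H. Geffner. General Policies, Subgoal Structure, and Planning Width. *Journal of Artificial Intelligence Research* 80, 2024. arXiv:2311.05490.

[4] B. Bonet and H. Geffner. Learning General Policies From Examples. In *Proc. KR*, 2025. arXiv:2509.02794.

[5] D. Drexler, S. Ståhlberg, and B. Bonet. Learning Structurally Terminating Indexical Policies with LLMs. arXiv:2612.08894, 2026.

[6] D. Drexler, S. Ståhlberg, M. Fritzsche, and B. Bonet. Learning How to Search for Plans with Exponentially Less Space. arXiv:2610.10954, 2026.

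[7] M. O. Rabin and D. Scott. Finite Automata and Their Decision Problems. *IBM Journal of Research and Development* 3(2), 1959.

[8] S. Srivastava, S. Zilberstein, N. Immerman, and H. Geffner. Qualitative Numeric Planning. In *Proc. AAAI*, 2011.

## A Proof for Section 4.1 (Certified Policies)

We use Sieve as it is described in [6]. It works on a finite graph whose vertices record a mode, the values of the Boolean features, and which numerical features are zero. An edge labeled with a rule joins two vertices whenever they are consistent with the tuple of that rule. In particular, every step projects to an edge labeled with the rule that allows it.

Order the truth values by $\text{false}<\text{true}$. A rule *forces* a feature down if it has the effect $f{\downarrow}$ for a numerical feature $f$, or the condition $b$ and the effect $\neg b$ for a Boolean feature $b$. Forcing a feature up is symmetric. Sieve removes an edge inside a strongly connected component of the current graph only if its rule forces some feature in one direction and no rule on an edge of that component allows the feature to move in the other. It accepts if repeated removals leave an acyclic graph.

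*Proof of Proposition 3.* Suppose that Sieve accepts and that there is an infinite run with finitely many values. Fix a rule for each step, and project the run to an infinite walk in the graph. After a finite prefix, the walk uses only edges that it uses infinitely often, and these form a strongly connected subgraph $H$ that contains a cycle. Sieve must therefore remove an edge of $H$. When it first does so, all of $H$ lies in one strongly connected component. After the prefix, some feature thus moves strictly in one direction infinitely often and never in the other. This is impossible for a feature with finitely many values. ∎
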